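# A nucleation barrier to density control of three-dimensional swarms via leader-follower plasticity

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the plasticity model of Maffettone, Boldini, di Bernardo and Porfiri, a fraction $p$ of a swarm may take the role of leader. A target density is feasible, meaning that it can be held at steady state with positive densities, when $p$ exceeds an explicit threshold $\hat p$. We show that in three dimensions a feasible target may be impossible to reach, however large the plastic majority. For every $p<1$, we construct a softened Newtonian attraction and a target with $\hat p=0$ that no control can approach from the uniform state while keeping the densities nonnegative. We then determine how many non-plastic followers can be tolerated. Let $\beta$ be the oscillation of the even, Lipschitz interaction potential, divided by the diffusion coefficient. In any dimension, all smooth feasible targets are reachable from all smooth positive states if $1-p<2/\beta$. For potentials with a single length scale, in a sense made precise below, the bound improves to $(4-o(1))/\beta$ as $\beta\to\infty$. In three dimensions, the constant 4 is optimal.

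## 1 Introduction

Large swarms are often controlled by actuating some of their members and relying on interactions to move the rest. Maffettone, Boldini, di Bernardo and Porfiri [1] proposed a continuum model in which a fraction $p$ of the agents can switch between leading and following, and the objective concerns the density of the whole collective. They characterized the feasible targets by an inequality $p>\hat p$. Their convergence result assumes that the leaders' density stays positive and that the gradient of the target is small. They report simulations in which the smallness condition is conservative.

This raises two questions. First, is feasibility alone enough for a target to be reached, perhaps with a better controller or a large plastic majority? Second, if it is not, how small must the non-plastic population be?

For followers that do not interact with one another, feasibility and global convergence are studied in [2]; see [3] for a review. In the model of [1], non-plastic followers also feel their own field, so they may have several steady states for one configuration of the leaders. Kalise, Moschen and Pavliotis [4] characterize stabilization of multi-species systems through a single species, but their results are local. Carrillo, Kalise, Rossi and Trélat [5] steer swarms between flocks and mills, and discuss basins that a weak control cannot leave. In our setting the leaders' speed and switching rates are unrestricted.

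We answer both questions in three dimensions, one of the cases treated in [1]. Write $\Phi=1-p$ for the non-plastic mass.

1. For every $p<1$, there are a potential and a target with $\hat p=0$ for which, starting from uniform non-plastic followers, the $L^1$ error always stays above almost $2\Phi$ (Theorem 10). An error of $2\Phi$ can be attained by ignoring these followers altogether.
2. In the worst case over potentials with a single length scale, unreachable feasible targets first appear at $\Phi=(4+o(1))/\beta$ as $\beta\to\infty$ (Corollary 9). The positive half of this statement holds in every dimension (Theorem 3).

Several ingredients come from other fields. Coexisting gaseous and condensed phases are well known for regularized self-gravitating particles, including particles around a fixed central body [6,7]. Our comparison argument follows the symmetrization method of Talenti and Bandle [8,9], applied to chemotaxis in [10]. We use it to show that no motion of the leaders collects asymptotically more followers than a point mass at rest. Steering along a path of steady states goes back to Coron and Trélat [11], and barriers caused by state constraints are known for bistable reaction-diffusion equations [12]. The condition $\Phi\beta<2$ is of the familiar high-temperature type [13]. The constant 4 comes from a different argument, which shows that the set of feasible targets is connected.

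Section 2 states the problem. Section 3 constructs controls below the threshold, and Section 4 constructs the barrier above it. Section 5 discusses limitations. Two auxiliary estimates are proved in the appendices.

## 2 Problem Statement

Let $\Omega=[-\pi,\pi]^d$ with periodic boundary conditions. Integrals are over $\Omega$ unless indicated, and $B_r$ is the ball of radius $r$ about the origin. The model of [1] is

$$
\begin{aligned}
\rho^L_t+\nabla\cdot[\rho^L(\mathbf u+\mathbf f*\rho)]&=D\Delta\rho^L+q,\\
\rho^F_t+\nabla\cdot[\rho^F(\mathbf f*\rho)]&=D\Delta\rho^F-q,\\
\eta^F_t+\nabla\cdot[\eta^F(\mathbf f*\rho)]&=D\Delta\eta^F.
\end{aligned}\tag{1}
$$

The unknowns are the densities of leaders, plastic followers and non-plastic followers. Their sum $\rho$ has mass one, and $\eta^F$ has mass $\Phi=1-p\in(0,1)$. The controls are the velocity $\mathbf u$ and the reaction term $q$.

We take $\mathbf f=-\nabla W$, where $W$ is even, Lipschitz, nonconstant and of zero mean. With $\operatorname{osc}=\sup-\inf$, set

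$$
V=-\frac WD,\qquad \beta=\operatorname{osc}V,\qquad 
\Lambda=\frac{\|\nabla W\|_\infty\,\max_{x\in\Omega}|x||W(x)|}{(\operatorname{osc}W)^2}.
$$

A family of potentials has a *single length scale* if $\Lambda$ is bounded on it. Since $\Lambda$ does not involve $D$, this covers any fixed potential as $D\to0$. It also covers the rescalings of a compactly supported Lipschitz profile to arbitrarily short range, after subtracting the mean.

A trajectory of (1) is *admissible* if its three densities are nonnegative and continuous, and it is a classical solution on each closed interval of a locally finite partition of $[0,\infty)$. We impose no bound on $\mathbf u$ or $q$. A target $\bar\rho$ is *reachable* from an initial state if some admissible trajectory satisfies $\|\rho(\cdot,t)-\bar\rho\|_2\to0$.

Put $\sigma=\rho^L+\rho^F$ and $\mu=\eta^F/\Phi$. We measure time in units of $1/D$, so that

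$$
\mu_t=\Delta\mu-\nabla\cdot(\mu\,\nabla V*\rho),\qquad 
\rho=\sigma+\Phi\mu,\qquad \sigma\ge0,\qquad \int\sigma=p. \tag{2}
$$

For fixed $\rho$, the steady state of the first equation is

$$
\mathcal G(\rho)=\frac{e^{V*\rho}}{\int e^{V*\rho}}.
$$

Define $\Theta(\rho)=\min_x\rho/\mathcal G(\rho)$. The threshold of [1] is $\hat p=1-\Theta(\bar\rho)$. Accordingly, a smooth probability density $\bar\rho$ is *feasible* if $\Theta(\bar\rho)>\Phi$. We ask when every feasible target is reachable.

## 3 Control Below the Threshold

### 3.1 Design of a feasible path

Let $H$ be the supremum of $\|\mathcal G(\rho)\|_\infty$ over probability densities $\rho$, and put

$$
\beta_*=\log\Big(H\int e^V\Big)-\min V.
$$

Appendix B shows that $0\le\beta_*\le\beta+d\log(1+\Lambda\beta^2)+c_d$, where $c_d$ depends only on $d$. Throughout this subsection, $\Phi'\in(0,1)$ satisfies

$$
\Phi'\beta<2\qquad\text{or}\qquad \Phi'(\beta_*+4+\log4)<4. \tag{3}
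$$

We first show that $\Theta$ can be increased at a uniform rate below the level $\Phi'$. If $\mu=\mathcal G(\rho)$, the derivative of $\mathcal G$ at $\rho$ is

$$
\mathcal G'h=\mu\Big(V*h-\int\mu\,(V*h)\Big).
$$

**Lemma 1 (Ascent direction).** *There is $M>0$, depending only on $V$ and $\Phi'$, with the following property. Let $\rho$ be a smooth probability density, $\mu=\mathcal G(\rho)$ and $\theta\in[0,\Phi']$. Suppose that $\sigma:=\rho-\theta\mu\ge0$. Then some smooth $h$ with $\int h=0$ and $\|h\|_1\le2M$ satisfies*

$$
h-\theta\,\mathcal G'h+M\sigma>\mu\quad\text{on }\Omega. \tag{4}
$$

**Proof.** Suppose that no such $h$ exists. The functions $h-\theta\mathcal G'h+M\sigma-\mu$ then form a convex set disjoint from the open cone of positive continuous functions. By the Hahn–Banach theorem, there is a nonzero measure $\psi\ge0$ with

$$
\langle\psi,h-\theta\mathcal G'h\rangle+M\langle\psi,\sigma\rangle\le\langle\psi,\mu\rangle
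$$

for all allowed $h$. Since $\mathcal G'$ is bounded from $L^1$ to $C(\Omega)$, the pairing $\langle\psi,h\rangle$ is bounded on these $h$. Hence $\psi\in L^\infty$.

Set $S=\operatorname{ess\,sup}\psi>0$, $\bar\psi=\int\psi\mu$ and

$$
R=\psi-\theta\,V*[\mu(\psi-\bar\psi)].
$$

As $V$ is even, $\langle\psi,h-\theta\mathcal G'h\rangle=\int hR$. Taking the supremum over $h$ gives

$$
M\Big(\operatorname{osc}R+\int\psi\sigma\Big)\le S.
$$

It therefore suffices to find $c>0$, depending only on $V$ and $\Phi'$, such that

$$
\operatorname{osc}R+\int\psi\sigma\ge cS. \tag{5}
$$

Any $M>1/c$ then gives a contradiction.

If $\psi$ is constant, (5) holds with $c=1-\Phi'$. Otherwise, split $\mu(\psi-\bar\psi)=\delta(\xi_+-\xi_-)$ into positive and negative parts, where $\xi_\pm$ are probability densities. Since $0\le\psi\le S$,

$$
\delta=\frac12\int\mu|\psi-\bar\psi|\le\frac S4,\qquad \xi_+\le\frac S\delta\,\mu .
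$$

With $\chi=V*(\xi_+-\xi_-)$, we have $\psi=R+\theta\delta\chi$.

Under the first condition in (3), compare $S$ with the average of $\psi$ against $\sigma/(1-\theta)$. Using $\operatorname{osc}\chi\le2\beta$, we obtain

$$
S-\frac1{1-\theta}\int\psi\sigma\le\operatorname{osc}R+\frac{\theta\beta}2S.
$$

This proves (5) with $c=(1-\Phi')(1-\Phi'\beta/2)$.

Under the second condition, average against $\rho$ instead:

$$
S-\int\psi\rho\le\operatorname{osc}R+\theta\delta\Big(\max\chi-\int\chi\rho\Big). \tag{6}
$$

Jensen's inequality and the bound $V*\xi_-\ge\min V$ give

$$
\max\chi\le\int\xi_+\log\xi_++\log\int e^V-\min V.
$$

Moreover, $V*\rho$ and $\log\mu$ differ by a constant, so

$$
\int\chi\rho=\int(\xi_+-\xi_-)\log\mu\ge\int\xi_+\log\mu-\log H.
$$

The bracket in (6) is thus at most $\beta_*+\log(S/\delta)$. The function $\delta\mapsto\delta(\beta_*+\log(S/\delta))$ increases on $(0,S/4]$, and $\int\psi\rho\le\int\psi\sigma+\theta S$. Hence (5) holds with $c=1-\Phi'(\beta_*+4+\log4)/4$. ∎

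**Theorem 2 (Connectedness of feasible targets).** *Under (3), any two smooth probability densities with $\Theta\ge\Phi'$ are joined by a polygonal path of smooth probability densities with $\Theta\ge\Phi'$.*

**Proof.** Let $\rho,\theta,h$ be as in Lemma 1. Since $|V*h|\le2M\beta$, there is $C=C(M\beta)$ such that, for $0\le\alpha\le1$,

$$
\mathcal G(\rho+\alpha h)\le\mu+\alpha\mathcal G'h+C\alpha^2\mu,\qquad 
\mathcal G(\rho+\alpha h)\le(1+C\alpha)\mu .
$$

Set $\alpha_0=\min\{1,(2M+5C)^{-1}\}$. If $\sigma\ge\gamma\mu$ and $\alpha,\gamma\in[0,\alpha_0]$, then (4) yields

$$
\begin{aligned}
\rho+\alpha h-\theta\,\mathcal G(\rho+\alpha h)
&\ge[(1-M\alpha)\gamma+\alpha-C\alpha^2]\,\mu\\
&\ge(\gamma+\alpha/2)(1+C\alpha)\,\mu .
\end{aligned}
$$

In other words,

$$
\Theta(\rho)\ge\theta+\gamma\quad\Longrightarrow\quad\Theta(\rho+\alpha h)\ge\theta+\gamma+\alpha/2. \tag{7}
$$

In particular, $\rho+\alpha h$ is again a probability density.

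Now let $(\rho_s)_{s\in[0,1]}$ be a polygonal path between the two given densities, with $\Theta(\rho_s)\ge\theta$ for some $\theta\in[0,\Phi')$. Condition (4) is open in $s$ and convex in $h$. Linear interpolation on a sufficiently fine partition therefore gives a piecewise linear family $h_s$ satisfying the conclusion of Lemma 1 for every $s$.

Form a new path that goes straight from $\rho_0$ to $\rho_0+\alpha_0h_0$, follows $\rho_s+\alpha_0h_s$, and returns straight to $\rho_1$. Apply (7) with $\gamma=0$ on the middle part, and with $\gamma=\min\{\alpha_0,\Phi'-\theta\}$ on the two end segments. Along the new path, $\Theta\ge\min\{\Phi',\theta+\alpha_0/2\}$.

Starting from the straight segment and $\theta=0$, we reach the level $\Phi'$ in finitely many steps. ∎

### 3.2 Design of the control inputs

Let $C_d=c_d+4+\log4$.

**Theorem 3 (Global reachability).** *Let $d\ge1$, and assume that*

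$$
\Phi\beta<2\qquad\text{or}\qquad\Phi\,[\beta+d\log(1+\Lambda\beta^2)+C_d]<4. \tag{8}
$$

*Fix a feasible target $\bar\rho$, smooth positive initial densities and a ratio $\hat r>0$. There are piecewise smooth controls that keep all three densities positive and achieve $\rho=\bar\rho$ and $\int\rho^L/\int\rho^F=\hat r$ for all sufficiently large times.*

**Proof.** We first construct a solution of (2) with $\sigma>0$, and then recover $\mathbf u$ and $q$. Let $\sigma_0$ be the initial plastic density. Choose $\Phi'\in(\Phi,1)$ so close to $\Phi$ that (3) holds, $\Theta(\bar\rho)\ge\Phi'$ and $(\Phi'-\Phi)H\le\frac12\min\sigma_0$.

*Relaxation.* Keep $\sigma=\sigma_0$. The drift in (2) is bounded by $\|\nabla V\|_\infty$ and is as regular as $\mu$. The standard fixed-point argument for Duhamel's formula thus gives a global, smooth, positive solution. The free energy

$$
\int\mu\log\mu-\int\mu\,(V*\sigma_0)-\frac\Phi2\int\mu\,(V*\mu)
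$$

is bounded below, and its time derivative is $-4\int\mathcal G(\rho)\,|\nabla\sqrt{\mu/\mathcal G(\rho)}|^2$. This derivative tends to zero along some sequence $t_n\to\infty$.

The functions $\mathcal G(\rho)$ are uniformly Lipschitz and lie between $e^{-\beta}/|\Omega|$ and $H$. The functions $\mu(t_n)$ are bounded and equicontinuous by Lemma A.1. Every uniform subsequential limit of $\mu/\mathcal G(\rho)$ along $t_n$ is therefore constant. The constant is one, because both densities have mass one.

Thus $w:=\mu-\mathcal G(\rho)$ satisfies $\|w(t_n)\|_\infty\to0$. Since

$$
\rho-\Phi'\mathcal G(\rho)=\sigma_0+\Phi w-(\Phi'-\Phi)\mathcal G(\rho),
$$

we have $\Theta(\rho(t_n))\ge\Phi'$ for large $n$.

*Transport.* From time $t_n$ on, prescribe the total density $\rho$. Let it follow the path of Theorem 2 from $\rho(t_n)$ to $\bar\rho$, and then remain there. Let $\mu$ solve the first equation of (2), which is now linear, and define $\sigma=\rho-\Phi\mu$. Then

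$$
w_t=\Delta w-\nabla\cdot(w\,\nabla V*\rho)-\partial_t\mathcal G(\rho).
$$

By Lemma A.1,

$$
\sup_{t\ge t_n}\|w\|_\infty\le C\|w(t_n)\|_\infty+C\sup_{t\ge t_n}\|\partial_t\mathcal G(\rho)\|_\infty ,
$$

where $C$ is independent of $n$ and of the path. Choose $n$ large, and then traverse the path slowly, so that the right-hand side is less than $(\Phi'-\Phi)e^{-\beta}/|\Omega|$. It follows that

$$
\sigma\ge(\Phi'-\Phi)\mathcal G(\rho)-\|w\|_\infty>0.
$$

*Controls.* Take a smooth function $\vartheta(x,t)\in(0,1)$ that equals $\rho^L(x,0)/\sigma_0(x)$ at $t=0$ and $\hat r/(1+\hat r)$ for $t\ge1$. Put $\rho^L=\vartheta\sigma$ and $\rho^F=(1-\vartheta)\sigma$. In the original time variable, solve

$$
\Delta\varphi=D\Delta\sigma-\sigma_t-\nabla\cdot[\sigma(\mathbf f*\rho)],
$$

whose right-hand side has zero mean. As in [1], set $\mathbf u=\nabla\varphi/\rho^L$. Define $q$ by the second equation of (1). The first equation then follows by subtraction. ∎

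**Remark 4.** Under the feedback of [1], $\rho$ converges exponentially to $\bar\rho$ along a straight segment. Lemma A.1 then gives $\mu\to\mathcal G(\bar\rho)$, with no smallness assumption on $\nabla\bar\rho$. If signed plastic densities were allowed, the non-plastic followers would therefore pose no obstacle. The whole difficulty lies in the constraint $\sigma\ge0$.

**Example 5.** The bimodal experiment of [1] has $D=0.05$, $\Phi=0.4$ and the Morse kernel

$$
f(x)=\frac2\pi\left[\frac{\sinh(2-2x/\pi)}{\sinh2}-\frac{\sinh(1-x/\pi)}{\sinh1}\right],\qquad 0<x<\pi .
$$

This function is negative, so $\operatorname{osc}W=-\int_0^\pi f=2\tanh\frac12-\tanh1$. Hence $\Phi\beta\approx1.30<2$. With these parameters, every feasible target is reachable from every smooth positive state.

## 4 Nucleation Barrier

### 4.1 Choice of the interaction kernel

From now on, $d=3$. For a depth $b>0$ and a small radius $\epsilon>0$, define the *softened Newtonian potential* $W=-DV$ by

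$$
-\Delta V=\Gamma\Big(\phi-\frac1{|\Omega|}\Big),\qquad \int V=0,\qquad 
\phi=\frac{\mathbf 1_{B_\epsilon}}{|B_\epsilon|},\qquad\Gamma=\frac{8\pi}3b\epsilon. \tag{9}
$$

On $\Omega$, the periodic Green function equals $1/(4\pi|x|)+O(1)$ and has gradient $O(|x|^{-2})$. The formula for the potential of a uniform ball gives

$$
V=b\,\tau+O(b\epsilon),\qquad
\tau(x)=\begin{cases}1-|x|^2/(3\epsilon^2),&|x|\le\epsilon,\\ 2\epsilon/(3|x|),&|x|\ge\epsilon,\end{cases} \tag{10}
$$

uniformly on $\Omega$. We also have $\|\nabla V\|_\infty\le Cb/\epsilon$. Consequently $\beta=b+O(b\epsilon)$ and, for small $\epsilon$, $\Lambda\le\Lambda_0$ with an absolute constant $\Lambda_0$. In convolutions, $\tau$ is extended periodically from $\Omega$.

All limits in this section are taken in the regime

$$
\epsilon\to0,\qquad b\to\infty,\qquad b=O(\log(1/\epsilon)). \tag{11}
$$

Put $r=\epsilon b^{-1/4}$ and $R_0=\pi\sqrt3$, so that $\Omega\subset \overline{B}_{R_0}\subset\mathbb R^3$. The quantity

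$$
Z(a)=\frac{\epsilon^3}{|\Omega|}\Big(\frac{3\pi}{ab}\Big)^{3/2}e^{ab}
$$

measures the Gibbs weight of the well created by a point mass $a$, relative to the rest of the domain.

**Lemma 6 (Weight of a well).** *Uniformly for $a$ in a compact subset of $(0,1]$,*

$$
\int_{B_r}e^{ab\tau}=|\Omega|Z(a)(1+o(1)),\qquad
\int_{B_{R_0}\setminus B_r}(e^{ab\tau}-1)=o(Z(a))+o(1).
$$

**Proof.** The first integral is Gaussian, and $ab(r/\epsilon)^2=a\sqrt b\to\infty$. In the second, the shell $r\le|x|\le b\epsilon$ contributes at most $Cb^3\epsilon^3e^{ab-a\sqrt b/3}=o(Z(a))$. For $|x|\ge b\epsilon$, the integrand is at most $Cb\epsilon/|x|$, which contributes $O(b\epsilon)$. ∎

The following heuristic explains the constant 4 and is not used in the proofs. Suppose that all plastic agents sit at one point and hold a fraction $m$ of the non-plastic followers. With $\kappa=\Phi b$ fixed, equilibrium requires

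$$
\frac m{1-m}\approx Z(p+\Phi m)\approx Z(p)\,e^{\kappa m}.
$$

This Curie–Weiss equation can have three solutions precisely when $\kappa>4$. The next theorem shows that moving or splitting the leaders cannot carry the swarm from the lowest solution to the highest.

### 4.2 Invariance analysis

**Theorem 7 (Barrier for all controls).** *Fix $m\in(0,1)$ and let $a=p+\Phi m$, where $\Phi$ may depend on $\epsilon$. Assume (9), (11) and*

$$
\limsup Z(a)<\frac m{1-m}. \tag{12}
$$

*There are $\lambda_0,c_0>0$, independent of $\epsilon$, such that the following holds for small $\epsilon$. Every admissible trajectory with $\|\mu(\cdot,0)-|\Omega|^{-1}\|_1<c_0$ satisfies*

$$
\int(\mu(x,t)-\lambda_0)_+\,dx\le m\qquad\text{for all }t\ge0.
$$

*In particular, for all $t\ge0$ and all measurable $E\subset\Omega$,*

$$
\int_E\rho(x,t)\,dx\le p+\Phi(m+\lambda_0|E|). \tag{13}
$$

**Proof.** By (12), we can fix $\lambda_0>0$ and $s_1<|\Omega|$ such that

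$$
m+\lambda_0s_1>1,\qquad\lambda_0|\Omega|\limsup Z(a)<m. \tag{14}
$$

*Step 1: isoperimetry.* Let $P(E)$ denote perimeter in the torus, and let $I_0(s)=(36\pi)^{1/3}s^{2/3}$ be the Euclidean isoperimetric profile. In each coordinate direction, choose a generic plane whose section of $E$ has area at most $|E|/(2\pi)$. Cutting along these planes produces a subset of $\mathbb R^3$ with perimeter at most $P(E)+3|E|/\pi$. Hence $P(E)\ge I_0(|E|)-3|E|/\pi$.

For volumes in a compact subset of $(0,|\Omega|)$, the relative isoperimetric inequality in the cube bounds $P(E)$ away from zero. Combining the two bounds, there is $C_1=C_1(s_1)$ such that

$$
P(E)\ge I(|E|)\quad\text{for }0<|E|\le s_1,\qquad\text{where}\quad\frac1{I(s)^2}=\frac1{I_0(s)^2}+\frac{C_1}s. \tag{15}
$$

*Step 2: the comparison profile.* Let $J(s)=\min\{s/|B_\epsilon|,1\}$. Every translate of $\phi$ has mass at most $J(s)$ on a set of volume $s$. Define

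$$
g(s)=\lambda_0\exp\left[\Gamma\int_s^{s_1}\frac{aJ(y)+\lambda_0y}{I(y)^2}\,dy\right],\qquad0\le s\le s_1,
$$

and $g=\lambda_0$ on $[s_1,|\Omega|]$. The integral converges at zero. On $(0,s_1)$, the function $g$ is $C^1$ and satisfies

$$
-I^2g'=\Gamma\,(aJ+\lambda_0s)\,g>0. \tag{16}
$$

If $s=\frac43\pi|x|^3$, direct integration gives $\Gamma\int_s^\infty J/I_0^2=b\tau(x)$. The remaining terms in the exponent of $g$ are $O(\Gamma\log(1/\epsilon))=o(1)$. Therefore $g(s)\le\lambda_0e^{ab\tau(x)+o(1)}$, and Lemma 6 yields

$$
\int_0^{|\Omega|}(g-\lambda_0)\,ds\le\lambda_0|\Omega|Z(a)+o(1).
$$

Set

$$
N(s)=m+\lambda_0s-\int_s^{|\Omega|}(g-\lambda_0)\,dy .
$$

This function is concave, with $N'=g$. By (14), there is $c_0>0$ such that, for small $\epsilon$, we have $N(0)\ge c_0$ and $N\ge1+c_0$ on $[s_1,|\Omega|]$. Concavity then gives $N(s)\ge s/|\Omega|+c_0$ for all $s$.

*Step 3: first contact.* Consider the continuous function

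$$
Q(s,t)=\max_{|E|=s}\int_E\mu(x,t)\,dx .
$$

Initially $Q<N$, and we claim that this persists. Otherwise, there is a first time $t_0>0$ at which $Q(s_0,t_0)=N(s_0)$ for some $s_0$. Necessarily $s_0\in(0,s_1)$. Introduce

$$
k(\lambda,t)=\int(\mu-\lambda)_+=\max_s\,[Q(s,t)-\lambda s],\qquad
\bar k(\lambda)=\max_s\,[N(s)-\lambda s].
$$

For $t\le t_0$ we have $k\le\bar k$, with equality at $(\lambda_1,t_0)$, where $\lambda_1=g(s_0)$. Note also that $\bar k(\lambda_0)=m$. Near $\lambda_1$, the function $\bar k$ is $C^2$, with

$$
\bar k'(\lambda_1)=-s_0,\qquad\bar k''(\lambda_1)=1/|g'(s_0)|.
$$

In what follows, all functions are evaluated at time $t_0$. Comparing one-sided derivatives of $k$ and $\bar k$ in $\lambda$ gives

$$
|\{\mu>\lambda_1\}|\ge s_0\ge|\{\mu\ge\lambda_1\}|.
$$

Thus $E=\{\mu>\lambda_1\}$ has volume $s_0$, and $\{\mu=\lambda_1\}$ is a null set.

The left time derivative of $k(\lambda_1,\cdot)$ at $t_0$ is nonnegative. Since $\nabla\cdot[(\mu-\lambda_1)_+\nabla V*\rho]$ integrates to zero, (2) gives

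$$
0\le\int_E\mu_t=\int_E\Delta\mu+\lambda_1\int_E(-\Delta V*\rho). \tag{17}
$$

*Step 4: attraction.* We have $\rho\le\sigma+\Phi(\mu-\lambda_0)_++\lambda_0$. The first two terms are nonnegative and have total mass at most $p+\Phi\bar k(\lambda_0)=a$. By (9),

$$
\int_E(-\Delta V*\rho)<\Gamma\int_E\phi*\rho\le\Gamma\,(aJ(s_0)+\lambda_0s_0). \tag{18}
$$

This is the only place where the plastic agents enter, and only their sign and mass are used.

*Step 5: diffusion.* Let $\omega_\delta(\lambda)=(\delta-|\lambda-\lambda_1|)_+/\delta^2$. In this step $\epsilon$ is fixed, and $o(1)$ refers to $\delta\to0$. Because $\bar k$ touches $k$ from above,

$$
\int\omega_\delta(\mu)=\frac{k(\lambda_1+\delta)+k(\lambda_1-\delta)-2k(\lambda_1)}{\delta^2}\le\frac1{|g'(s_0)|}+o(1).
$$

The volume of $\{\mu>\lambda\}$ tends to $s_0$ as $\lambda\to\lambda_1$. The coarea formula and (15) therefore give

$$
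\int\omega_\delta(\mu)|\nabla\mu|=\int_{\mathbb R}\omega_\delta(\lambda)P(\{\mu>\lambda\})\,d\lambda\ge I(s_0)-o(1).
$$

By the Cauchy–Schwarz inequality,

$$
\int\omega_\delta(\mu)|\nabla\mu|^2\ge I(s_0)^2|g'(s_0)|-o(1).
$$

After an integration by parts, the left-hand side converges to $-\int_E\Delta\mu$ by dominated convergence. Using (16), we obtain

$$
\int_E\Delta\mu\le-\lambda_1\Gamma\,(aJ(s_0)+\lambda_0s_0).
$$

Together with (18), this contradicts (17).

Hence $Q<N$ for all times, and $k(\lambda_0,t)\le\bar k(\lambda_0)=m$. Inequality (13) follows from $\mu\le(\mu-\lambda_0)_++\lambda_0$. ∎

### 4.3 Unreachable targets

We now place feasible targets on the other side of the barrier.

**Theorem 8 (Failure above the constant 4).** *Let $d=3$, $D>0$ and $\kappa>4$. Fix $z>0$ with $z<\tanh(\kappa z/4)$. For every sufficiently small $\Phi$, there are a potential of the form (9) and a feasible target $\bar\rho$ such that every admissible trajectory with initially uniform $\eta^F$ satisfies*

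$$
\|\rho(\cdot,t)-\bar\rho\|_1\ge2z\Phi\qquad\text{for all }t\ge0. \tag{19}
$$

*These potentials satisfy $\Lambda\le\Lambda_0$, and $\Phi\beta\to\kappa$ as $\Phi\to0$.*

**Proof.** Choose $z'>z$ with $z'<\tanh(\kappa z'/4)$. Put $m=(1-z')/2$ and $m'=1-m$, so that

$$
m'/m<e^{\kappa z'/2}. \tag{20}
$$

Set $b=\kappa/\Phi$, and define $\epsilon$ by $Z(p)=e^{-\kappa/2}$. Then $3\log(1/\epsilon)=b+O(\log b)$. Thus (11) holds, $\epsilon=o(\Phi)$ and $\Phi\beta\to\kappa$. Moreover,

$$
Z(p+\Phi m)\to e^{-\kappa/2+\kappa m}=e^{-\kappa z'/2}<m/m',
$$

so Theorem 7 applies.

Take a smooth positive probability density $\nu$ so concentrated at the origin that $\|V*\nu-V\|_\infty\le\epsilon$ and $\int_{B_r}\nu\ge1-\epsilon$. Let $\mathcal C$ be the closed convex set of continuous probability densities $\mu$ with $\int_{B_r}\mu\ge m'$. We claim that $\mu\mapsto\mathcal G(p\nu+\Phi\mu)$ maps $\mathcal C$ into itself.

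By (10), uniformly over $\mu\in\mathcal C$,

$$
V*(p\nu+\Phi\mu)=pb\tau+\kappa y+o(1),\qquad y=\tau*\mu .
$$

Here $0\le y\le1$, $\int y=O(\epsilon)$, and $y\ge m'-o(1)$ on $B_r$. Lemma 6 gives

$$
\int_{B_r}e^{pb\tau+\kappa y}\ge|\Omega|e^{\kappa z'/2}-o(1).
$$

Since $e^{pb\tau+\kappa y}\le1+e^\kappa y+e^\kappa(e^{pb\tau}-1)$, it also gives

$$
\int_{\Omega\setminus B_r}e^{pb\tau+\kappa y}\le|\Omega|+o(1).
$$

The claim now follows from (20).

The map is continuous in the uniform norm, and its image is bounded and uniformly Lipschitz. Schauder's theorem provides a fixed point $\bar\mu\in\mathcal C$. It is smooth, because convolution with $V$ gains one derivative.

Let $\bar\rho=p\nu+\Phi\bar\mu$. Then $\bar\rho-\Phi\mathcal G(\bar\rho)=p\nu>0$, so $\bar\rho$ is feasible. By (13), for small $\Phi$,

$$
\int_{B_r}(\bar\rho-\rho)\ge\Phi(m'-m-\lambda_0|B_r|)-\epsilon\ge z\Phi .
$$

Both densities have mass one, which gives (19). ∎

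For $L\in[\Lambda_0,\infty]$, consider all three-dimensional models with $\beta\le\beta_0$ and $\Lambda\le L$. Let $\Phi^*(\beta_0,L)$ be the infimum of those $\Phi$ for which one of these models has a feasible target that is unreachable from some smooth positive state.

**Corollary 9 (Tolerable non-plastic mass).** *For every finite $L\ge\Lambda_0$,*

$$
\lim_{\beta_0\to\infty}\beta_0\,\Phi^*(\beta_0,L)=4.
$$

*Without a bound on $\Lambda$, we have $2\le\beta_0\Phi^*(\beta_0,\infty)\le4+o(1)$.*

**Proof.** The lower bounds follow from Theorem 3. For the upper bounds, fix $\kappa'>\kappa>4$ and take $\Phi=\kappa'/\beta_0$. For large $\beta_0$, the potential of Theorem 8 has $\beta\le\beta_0$. By (19), its target is unreachable from the uniform state. Now let $\kappa'\downarrow4$. ∎

The barrier also excludes targets that, according to the steady-state criterion, need no plasticity at all.

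**Theorem 10 (No plastic majority suffices).** *Let $d=3$, $D>0$ and $p,z\in(0,1)$. There are a potential of the form (9) and a smooth positive target with $\hat p=0$ such that (19) holds for every admissible trajectory with initially uniform $\eta^F$.*

**Proof.** Put $m=(1-z)/2$ and $a=p+\Phi m<1$. Fix $a'\in(a,1)$, and define $b$ by $\epsilon^3=e^{-a'b}$. Then (11) holds and $Z(a)\to0$, so Theorem 7 applies. It suffices to find $\bar\rho=\mathcal G(\bar\rho)$ with mass $1-o(1)$ in $B_\epsilon$. Such a target has $\hat p=0$, and (13) gives

$$
\int_{B_\epsilon}(\bar\rho-\rho)\ge\Phi(1-m)-o(1)\ge z\Phi .
$$

Fix $\zeta\in(0,1/4]$ with $\zeta^2<1-a'$, and set $\delta=\zeta^2/20$. Let $\mathcal C$ be the closed convex set of even continuous probability densities $\rho$ whose mass $n$ in $B_{\zeta\epsilon}$ is at least $1-\delta$. We estimate $y=\tau*\rho$ for $\rho\in\mathcal C$.

The mass outside $B_{\zeta\epsilon}$ contributes between $0$ and $\delta$ to $y$. For $|x|\le3\zeta\epsilon$, evenness and (10) show that the mass inside contributes exactly $c_\rho-n|x|^2/(3\epsilon^2)$, where $c_\rho\ge1-\delta-\zeta^2/3$. For $|x|\ge3\zeta\epsilon$, it contributes at most $1-4\zeta^2/3$. For $|x|\ge b\epsilon$, it contributes at most $1/b$.

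With $y_0=c_\rho-\zeta^2/12\ge1-\zeta^2/2$, these bounds give

$$
\begin{aligned}
y&\ge y_0&&\text{for }|x|\le\zeta\epsilon/2,\\
y&\le y_0-\zeta^2/10&&\text{for }|x|\ge\zeta\epsilon,\\
y&\le\delta+1/b&&\text{for }|x|\ge b\epsilon .
\end{aligned}
$$

Since $V*\rho=by+o(1)$, the mass of $\mathcal G(\rho)$ outside $B_{\zeta\epsilon}$ is at most

$$
C\zeta^{-3}\left[b^3e^{-b\zeta^2/10}+e^{-b(1-a'-\zeta^2/2-\delta)}\right]=o(1).
$$

Hence $\mathcal G$ maps $\mathcal C$ into itself. As in Theorem 8, Schauder's theorem gives a smooth positive fixed point. The last estimate shows that it has mass $1-o(1)$ in $B_\epsilon$. ∎

**Remark 11.** The error bound in Theorem 10 is optimal as $z\uparrow1$, since steering $\sigma$ to $p\bar\rho$ always leaves an $L^1$ error of at most $2\Phi$. The proofs of Theorems 8 and 10 allow any initial arrangement of the plastic agents, and any $\mu(\cdot,0)$ in an $L^1$ neighborhood of the uniform density. Because (13) is linear in $\rho$, the error bounds also hold for time averages of the density.

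**Remark 12.** The smallness condition of [1] implies $\|\Delta V*\bar\rho\|_\infty<2$, and hence a uniform bound on $\mathcal G(\bar\rho)$. Our concentrated targets violate it, so they do not contradict the stability theorems there. They show that removing the condition cannot yield convergence with nonnegative densities for all feasible targets, whichever controller is used.

## 5 Conclusions

Holding a swarm at a target and bringing it there can require very different amounts of plasticity. In three dimensions, the first amount can be zero while the second is arbitrarily close to one. The cause is a condensate that depends on the attraction of the followers already inside it, and that the plastic agents cannot nucleate. For potentials with a single length scale, and as $\operatorname{osc}W/D\to\infty$, this obstruction first occurs at a non-plastic mass of $(4+o(1))D/\operatorname{osc}W$.

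The results have limitations. The barrier uses the decay of the Newtonian potential, and we prove no obstruction in dimensions one and two. For potentials with many length scales, we locate the worst-case constant only between 2 and 4. The controls of Theorem 3 are planned from full knowledge of the model, and we give no bound on their duration. Finally, all statements concern the continuum equations. In a finite swarm, fluctuations may cross the barrier, and the dependence of the crossing time on the number of agents remains to be determined.

## Appendix A: Non-plastic followers in a bounded field

**Lemma A.1.** *Let $w$ solve $w_t=\Delta w-\nabla\cdot(w\mathbf v)+F$ on $\Omega$, with $|\mathbf v|\le\ell$. There are $C,\gamma>0$, depending only on $d$ and $\ell$, such that:*

*(i) if $w$ and $F$ have zero spatial mean, then for $t\ge s$,*

$$
\|w(t)\|_\infty\le Ce^{-\gamma(t-s)}\|w(s)\|_\infty+C\int_s^te^{-\gamma(t-t')}\|F(t')\|_\infty\,dt';
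$$

*(ii) if $F=0$ and $w(0)$ is a probability density, then $\|w(t)\|_{C^{1/2}}\le C$ for $t\ge2$.*

**Proof.** We use Aronson's estimates [14]. For time differences at most one, the fundamental solution on $\mathbb R^d$ is bounded above and below by multiples of Gaussian kernels, with constants depending only on $d$ and $\ell$.

After periodization, the propagator is uniformly bounded on $L^\infty$ over such time intervals. Over a unit interval, its kernel lies between two positive constants. The propagator preserves mass, so the lower bound makes it a strict contraction on zero-mean functions in $L^1$. The upper bound maps $L^1$ into $L^\infty$. Iteration proves (i) for $F=0$, and Duhamel's formula gives the general case.

In (ii), the upper bound gives $\|w(t)\|_\infty\le C$ for $t\ge1$. Apply Duhamel's formula for the heat equation on $[t-1,t]$, together with the integrable bound $\|\nabla e^{t'\Delta}\|_{L^\infty\to C^{1/2}}\le C(t')^{-3/4}$. ∎

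## Appendix B: Potentials with a single length scale

**Lemma B.1.** *We have $0\le\beta_*\le\beta+d\log(1+\Lambda\beta^2)+c_d$.*

**Proof.** The lower bound follows from $H\ge1/|\Omega|$, $\int e^V\ge|\Omega|$ and $\min V\le0$.

Let $\ell=\|\nabla V\|_\infty$ and $R=\max_\Omega|x||V(x)|$, so that $\ell R=\Lambda\beta^2$. Since $V\le1$ outside $B_R$,

$$
\int e^V\le e|\Omega|+(2\min\{R,\pi\})^de^{\max V}. \tag{B.1}
$$

We bound $H$ in two ways. Jensen's inequality gives $\int e^{V*\rho}\ge|\Omega|$, so $H\le e^{\max V}/|\Omega|$. Also, $\log\mathcal G(\rho)$ is $\ell$-Lipschitz. Thus $\mathcal G(\rho)$ stays within a factor $e$ of its maximum on a ball of radius $\min\{1,1/\ell\}$, and $H\le C\max\{1,\ell\}^d$ with $C=C(d)$.

Multiply the first term of (B.1) by the first bound, and the second term by the second. This gives

$$
H\int e^V\le e^{\max V}\left[e+2^dC(\pi+\ell R)^d\right].
$$

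Taking logarithms and subtracting $\min V$ proves the claim. ∎
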